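# Image Tag Completion in Chi-Square Divergence without Bounds on the Tag Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tag completion can be posed as recovering an $n\times m$ probability matrix of rank $r$ from $N$ sampled tags. The guarantee of Feng, Feng, Jin and Jain for this problem deteriorates with the ratio between the largest and smallest probabilities, and is void if one probability is zero. We remove this dependence in chi-square divergence, the loss underlying their analysis. For every probability matrix of rank at most $r$, our estimator has average error
$$O\big((r(n+m)+r^{3/2}\sqrt{nm})\log^8N/N\big)$$
once this quantity is below a constant. The rate is optimal up to logarithms when the rank is bounded, and for every rank when $n\ge rm$ or $m\ge rn$. No such guarantee is possible for power divergences of order above two, or for the trace norm estimator. The main tool is a container theorem for the large entries of a masked low rank matrix.

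**Keywords:** Tag completion, low rank matrix recovery, chi-square divergence, minimax rate, containers.

## 1 Introduction

An image usually carries only a few tags from a large vocabulary, so its tag distribution must be estimated with help from other images. Feng et al. [1] assume that the matrix $P$ of these distributions has rank $r$, and estimate it by maximum likelihood with a trace norm penalty. Their main theorem states an error of order
$$\frac{rn\theta^2\log(n+m)}{N},\qquad \theta^2=\frac{\mu_+\max_j\sum_iP_{ij}}{n\mu_-^2},\tag{1}$$
where $\mu_-$ and $\mu_+$ are lower and upper bounds on the entries of $P$. The factor $\theta^2$ is a serious restriction. It equals $m^2$ if all images share one Zipf distribution, and it is infinite if one tag is impossible for one image.

The bound (1) is stated for the $\ell_1$ error, which Lemma 1 of [1] bounds by
$$\chi^2(P,Q)=\sum_{i,j}\frac{(P_{ij}-Q_{ij})^2}{Q_{ij}}.$$
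That lemma omits a square. The valid inequality is $(|P-Q|_1/n)^2\le\chi^2(P,Q)/n$, and Section 4.1 shows that (1) is false in $\ell_1$. We therefore read (1) as a bound on $\chi^2(P,Q)/n$. This loss dominates the Kullback–Leibler (KL) divergence, and it charges heavily for giving a relevant tag too little probability.

We show that $\theta$ can be removed. In particular, when $m=n$ and the rank is bounded, polylogarithmically many tags per image give vanishing chi-square error for every $P$. To our knowledge, the only earlier chi-square guarantee without bounds on the entries treats each image separately, and it needs on the order of $m$ tags per image.

The result is statistical, and our estimator is not computationally efficient. Our bound also has more logarithms than (1), and for nearly square matrices it exceeds the lower bound by a further factor of at most $\sqrt r$.

Section 2 discusses earlier work and Section 3 defines the estimator. Section 4 proves the guarantee and the lower bounds. Section 5 examines the trace norm estimator, and Section 6 lists open questions.

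## 2 Related Work

**Low Rank Probability Matrices.** Cao, Zhang and Li [2] and Zhu et al. [3] prove KL bounds for regularized likelihood estimators when the nonzero entries are bounded above and below. Without such bounds, Jain and Orlitsky [4] and Chhor, Klopp and Tsybakov [5] obtain the $\ell_1$ rate $\sqrt{r(n+m)/N}$ for joint distributions, up to logarithms and in polynomial time. Tang et al. [6] treat tensors in $\ell_1$ and Frobenius norm. McRae and Davenport [7] treat Poisson matrices in Frobenius norm and ask about other losses. None of these losses controls $\chi^2$ when entries may be small. For a single distribution, chi-square estimation is studied by Kamath et al. [8].

**Techniques.** Lemma 1 below is the mixture argument of Yang and Barron [9]. Lemma 2 is a change of measure of the kind used by Russo and Zou [10]. Describing a set by a short fingerprint that determines a small superset is the container method [11,12,13]. Our fingerprint rule follows the halving algorithm [14], and our dimension count is related to the bound on zero patterns of Rónyai, Babai and Ganapathy [15]. The new steps are the container theorem for masked low rank matrices and its use together with repeated tags.

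## 3 Tag Completion by Repeated Smoothing

We first fix the model, and then describe an update that repairs underestimated probabilities.

### 3.1 Noisy Matrix Recovery

Let $\Delta$ be the set of nonnegative $n\times m$ matrices whose rows sum to one, and let $\Delta_r$ contain those of rank at most $r$, where $1\le r\le\min(n,m)$. Row $\mathbf p_i$ of $P\in\Delta_r$ is the tag distribution of image $i$. We observe $m_*$ draws from each row, all independent and with repetitions recorded. Thus $N=nm_*$.

A *cell* is a pair $e=(i,j)$. For a set of cells $\mathcal C$, write $T(\mathcal C)=\sum_{e\in\mathcal C}T_e$. We use $\chi^2(M,T)$ for unnormalized matrices too, and put
$$H(M,T)=\sum_e(\sqrt{M_e}-\sqrt{T_e})^2\le\chi^2(M,T).$$
Both losses are convex in $T$. The entrywise $\ell_1$, Frobenius and trace norms are $|\cdot|_1$, $|\cdot|_F$ and $|\cdot|_{tr}$. Define
$$\Phi=r(n+m)+r^{3/2}\sqrt{nm},\quad L=\log N,\quad \delta=\frac{c_0}{L^2},\quad R_*=\frac{\Phi L^2}{\delta^{5/2}},\quad s=\frac{R_*}{n}.\tag{2}$$
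Here $c_0\le1$ is a small absolute constant, fixed in Corollary 1. Constants implied by $\lesssim$ are absolute and do not depend on $c_0$.

We use $\lceil3L\rceil$ rounds. Each round takes two fresh batches of $\mu=\lfloor m_*/(2\lceil3L\rceil)\rfloor$ tags per image. We assume $N\ge C\Phi L^8$ for a large constant $C$. Then $n,m\le N$, $L\ge2$ and $1\le s\le\mu/8$. Let $M=\mu P$ be the matrix of expected counts in a batch.

### 3.2 Incorporating Repeated Tags

Suppose for now that $P$ is drawn from a known, finitely supported prior on $\Delta_r$. We maintain an estimate $T$ of $M$ with row sums $\mu$ and entries at least $s/m$, starting from $T_e=\mu/m$. Let $\mathcal G$ denote the data of earlier rounds. A round computes two matrices.

First, read the first batch one tag at a time. Let $\pi_{it}$ be the conditional distribution of the $t$-th tag of image $i$, given $\mathcal G$ and the tags read before it. Put
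$$\bar M_{ij}=\sum_{t=1}^{\mu}\pi_{it}(j).$$

Second, start again from $\mathcal G$ and read both batches one image at a time. Put
$$\omega_{ij}=\frac{\mathbb E[(M_{ij}-T_{ij})^2\mid\mathcal G,\text{ both batches of images }1,\dots,i-1]}{T_{ij}},$$
$$\Omega_i=\sum_j\omega_{ij},\qquad S_{ij}=s\,\omega_{ij}/\Omega_i,$$
with $S_{ij}=s/m$ if $\Omega_i=0$. The matrix $S$ places a small amount of mass where the remaining loss is expected to be. With $\eta=1/120$, the update is
$$T'_e=\Big(1-\eta-\frac{2s}{\mu}\Big)\bar M_e+\eta T_e+S_e+\frac sm.\tag{3}$$
It preserves the row sums and the lower bound on entries, and the coefficient of $\bar M$ is at least $1/2$. After the last round we output $T/\mu$.

### 3.3 Removing the Prior

Let $\mathcal E$ be the set of maps from the finite sample space to $\{Q\in\Delta:Q_e\ge s/(\mu m)\text{ for all }e\}$. Our estimator is
$$\hat Q\in\arg\min_{Q\in\mathcal E}\ \sup_{P\in\Delta_r}\mathbb E_P\,\chi^2(P,Q).\tag{4}$$
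The set $\mathcal E$ is compact and convex. The prior-averaged risk is bounded, continuous and convex in $Q$, and affine in the prior. Sion's minimax theorem [16] therefore says that the value of (4) is the supremum, over finitely supported priors, of the least prior-averaged risk. So it suffices to bound the risk of Section 3.2 uniformly over priors.

## 4 Theoretical Guarantee

Our main result bounds the recovery error under the rank assumption alone.

**Theorem 1.** *There is an absolute constant $C$ such that, if $n,m\ge2$ and $N\ge C\Phi\log^8N$, then every $P\in\Delta_r$ satisfies*
$$\frac1n\,\mathbb E_P\,\chi^2(P,\hat Q)\le C\,\frac{\big(r(n+m)+r^{3/2}\sqrt{nm}\big)\log^8N}{N}.\tag{5}$$
*If $N\ge C\Phi\log^9N$, there is also an estimator $\tilde Q\in\Delta$ such that, for every $P\in\Delta_r$, we have $\chi^2(P,\tilde Q)/n\le C\Phi\log^9N/N$ with probability at least $1-1/N$.*

When $n\ge rm$ we have $\Phi\le3rn$. In that case (5) is the bound (1) with $\theta^2$ removed, up to logarithms.

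The proof shows that each round halves the loss, up to an additive $O(R_*)$. The difficulty lies in the cells where $M_e$ is much larger than $T_e$. We show that these cells lie mostly in a small set with a short description. Single tags reveal that set when the cells cluster in rows or columns, and repeated tags reveal it otherwise.

We need three supporting lemmas. Until the proof of Theorem 1, we consider one round, and expectations include the prior.

**Lemma 1.** $\mathbb E\,H(M,\bar M)\lesssim r(n+m)L$.

*Proof.* Condition on $\mathcal G$. Let $f_P(\xi)$ be the probability that the first batch is the sequence $\xi$, and let $\bar f=\mathbb Ef_P$. Write $P_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^r$. Each $f_P(\xi)$ is a polynomial of degree at most $2N$ in these $r(n+m)$ variables. Hence the vectors $f_P$ span a space of dimension at most $d=(2N+1)^{r(n+m)}$.

On the support of $\bar f$, the matrix $A(\xi,\zeta)=\mathbb E[f_P(\xi)f_P(\zeta)]/\bar f(\xi)$ is stochastic and has rank at most $d$. Its eigenvalues have modulus at most one, so $\operatorname{tr}A\le d$. Convexity, the bound $H\le\mathrm{KL}$, the chain rule and Jensen's inequality give
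$$\mathbb E\,H(M,\bar M)\le\sum_{i,t}\mathbb E\,\mathrm{KL}(\mathbf p_i\|\pi_{it})=\mathbb E\,\mathrm{KL}(f_P\|\bar f)\le\log\operatorname{tr}A\le\log d.\qquad\square$$

A *word* is a finite sequence whose letters are cells, integers in $[0,N]$, or a separator. There are at most $N^3$ letters. The next lemma says that a short word cannot improve prediction by much.

**Lemma 2.** *Let $W$ be a random word of length $|W|$, and let $Y_1,Y_2,\dots$ be finitely many observations. Let $g_t$ be a function with values in $[0,\Lambda]$ that is determined by $(\mathcal G,W,Y_{<t})$, where $\Lambda$ is a constant. Let $\bar g_t$ be the integral of $g_t$ against the law of $Y_t$ given only $(\mathcal G,Y_{<t})$. Then*
$$\mathbb E\sum_tg_t(Y_t)\le\Lambda\big(6L\,\mathbb E|W|+2N^{-3}\big)+2\,\mathbb E\sum_t\bar g_t.$$

*Proof.* For distributions $\nu,\nu'$, the variational formula for KL and the inequality $\exp z\le1+2z$ on $[0,1]$ give
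$$\int g_t\,d\nu\le\Lambda\,\mathrm{KL}(\nu\|\nu')+2\int g_t\,d\nu'.$$
Take for $\nu$ and $\nu'$ the conditional laws of $Y_t$ with and without $W$. The expected KL terms sum to the mutual information $I(W;Y\mid\mathcal G)$, which is at most the entropy of $W$. The weights $N^{-6|W|}$ sum to at most $1+2N^{-3}$ over all words, so this entropy is at most $6L\,\mathbb E|W|+2N^{-3}$. $\square$

**Lemma 3.** *(i) Suppose a family of vectors lies in a subspace of dimension $d$, and each has squared Euclidean norm at most $A$. Then at most $dA$ coordinates have absolute value at least one in some vector of the family.*

*(ii) Let $\mathcal S$ be a set of at most $w^l$ sequences of $l$ cells. One can assign a set $\mathcal C(z)$ of at most $2w$ cells to each sequence $z$ of length less than $l$, so that every $(e_1,\dots,e_l)\in\mathcal S$ has $e_t\in\mathcal C(e_1,\dots,e_{t-1})$ for some $t$.*

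*Proof.* (i) The orthogonal projection onto the subspace has trace $d$. By Cauchy–Schwarz, its diagonal entry at each such coordinate is at least $1/A$.

(ii) Let $\#(z)$ count the members of $\mathcal S$ that begin with $z$, and put
$$\mathcal C(z)=\{e:\#(z,e)>\#(z)/(2w)\}.$$
This set has at most $2w$ elements. A member of $\mathcal S$ violating the conclusion would satisfy $1\le w^l/(2w)^l$, which is false. $\square$

We now state the container theorem. Fix a real matrix $T$ and a set $E$ of cells, called the *mask*. Let $\mathcal Z$ consist of the matrices that vanish outside $E$ and agree on $E$ with $M'-T$, for some $M'$ of rank at most $r$. Call a set $B$ of cells *$k$-admissible* if some $Z\in\mathcal Z$ satisfies
$$|Z|_F^2\le k\qquad\text{and}\qquad 1\le|Z_e|\le8\ \text{ for all }e\in B.$$

**Theorem 2.** *In each of the following cases there is a map $W\mapsto\mathcal C(W)\subseteq E$ on words, chosen independently of $B$, with the stated property.*

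*(a) Fix $k>0$, sets $I\subseteq[n]$ and $J\subseteq[m]$, and an integer $l\ge1$. Every $k$-admissible $B\subseteq I\times J$ is contained in some $\mathcal C(W)$ with $|W|\le l$ and*
$$|\mathcal C(W)|\lesssim k\,(1+r|I|/l)(1+r|J|/l).$$

*(b) Fix $k>0$ and $a,b\ge1$, and put $l_0=\delta^2k/(L^2ab)$. Let $B$ be $k$-admissible, with at most $a$ cells in each row and at most $b$ in each column. Then for some word with $|W|\le2Ll_0$, the set $\mathcal C(W)$ has $\lesssim r^2m/l_0$ cells in each row, and $|B\setminus\mathcal C(W)|\le2\delta k$.*

*Proof.* For $Z\in\mathcal Z$ and $(i,j)\in E$ we have $Z_{ij}=\langle u_i,v_j\rangle-T_{ij}$. This is affine in $u_i\in\mathbb R^r$ and affine in $v_j\in\mathbb R^r$.

(a) Let $\mathcal S$ contain the sequences of $l$ cells that lie in a common $k$-admissible subset of $I\times J$. For $|Z|_F^2\le k$, consider the vector $(\prod_tZ_{e_t})$ indexed by $(I\times J)^l$. Its squared norm is at most $k^l$. It has degree at most $l$ in $(u_i)_{i\in I}$ and at most $l$ in $(v_j)_{j\in J}$. Counting monomials and applying Lemma 3(i),
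$$|\mathcal S|\le k^l\binom{r|I|+l}{l}\binom{r|J|+l}{l}\le\big[9k(1+r|I|/l)(1+r|J|/l)\big]^l.$$
Take the sets of Lemma 3(ii). If none contained $B$, we could choose $e_t\in B\setminus\mathcal C(e_1,\dots,e_{t-1})$ for $t=1,\dots,l$. The resulting member of $\mathcal S$ would contradict that lemma.

(b) If $l_0<1$, use the container $E$. If $l_0>m$, then $|B|\le mb\le\delta k$, and we use the empty container. Otherwise put $l=\lfloor l_0\rfloor$, so that $l_0/2\le l\le m$.

*Counting.* Fix a nonempty set $I$ of rows. Let $\mathcal S$ contain the sequences $(i_t,j_t)_{t\le l}$ in $I\times[m]$ for which some $Z\in\mathcal Z$ satisfies
$$|Z_{i_tj_t}|\ge1\ \text{ for all }t,\qquad\sum_{t,t'}Z_{i_tj_{t'}}^2\le65\,l.\tag{6}$$
Fix the sequence $(i_t)$ and the multiset $\{j_t\}$. There are at most $|I|^l\binom{m+l-1}{l}\le(6m|I|/l)^l$ choices, and the double sum in (6) depends only on this choice and on $Z$.

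Consider the vector $(\prod_tZ_{i_tj_t})$ indexed by the distinct orderings of the multiset. When the double sum is at most $65l$, the AM–GM inequality bounds its squared norm by
$$\prod_t\sum_{t'}Z^2_{i_tj_{t'}}\le65^l.$$
Its degree in each $u_i$ or $v_j$ is at most the multiplicity of that index. Thus at most $(r+1)^{2l}$ monomials occur. Lemma 3(i) gives
$$|\mathcal S|\le w^l,\qquad w=390\,(r+1)^2m|I|/l.$$

*Covering.* Take the sets $\mathcal C(z)$ of Lemma 3(ii), and let $B_I=B\cap(I\times[m])$ and $\tau=\delta k/L$. We claim that $|B_I\setminus\mathcal C(z)|\le\tau$ for some $z$.

If not, draw $e_t=(i_t,j_t)$ uniformly from $B_I\setminus\mathcal C(e_1,\dots,e_{t-1})$, for $t=1,\dots,l$. Each conditional probability is at most $1/\tau$. So for $t\ne t'$ and any cell $(i,j)$,
$$\Pr(i_t=i,\ j_{t'}=j)\le ab/\tau^2.$$
Let $Z$ witness that $B$ is admissible. Then
$$\mathbb E\sum_{t\ne t'}Z_{i_tj_{t'}}^2\le\frac{l^2ab\,k}{\tau^2}=\frac{l^2}{l_0}\le l,$$
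while the terms with $t=t'$ total at most $64l$. Some outcome therefore belongs to $\mathcal S$, contradicting Lemma 3(ii). This proves the claim.

*Balancing the rows.* Since $|\mathcal C(z)|\le2w$, at least half of the rows of $I$ contain at most $4w/|I|\lesssim r^2m/l_0$ of its cells. Keep the container on these rows, and repeat with the remaining rows in place of $I$. Starting from $I=[n]$, this takes at most $1+\log_2n\le2L$ stages. Each stage misses at most $\tau$ cells and uses at most $l$ letters, including a separator. The concatenated word determines all the stages. $\square$

We next apply Theorem 2 to the cells that the update fails to repair. Let $\lambda_0$ be the power of two in $[1/\delta,2/\delta)$, and define
$$U=\{e:\ M_e\ge\lambda_0T_e,\ \ \bar M_e\le64T_e,\ \ S_e\le64T_e\}.$$

**Theorem 3.** $\displaystyle\mathbb E\sum_{e\in U}M_e^2/T_e\lesssim c_0\big(R_*+\mathbb E\,\chi^2(M,T)\big)$.

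*Proof.* Let $R$ be the smallest of $R_*,2R_*,4R_*,\dots$ that is at least $\chi^2(M,T)$. Then $R\le R_*+2\chi^2(M,T)$. Since $\chi^2(M,T)\le2N^3$, one letter specifies $R$.

*Step 1: dyadic classes.* Consider powers of two $q\in(s/(2m),\mu]$ and $\lambda\in[\lambda_0,N^2]$. For each such pair put
$$E=\{e:q\le T_e<2q\},\qquad B=\{e\in E:\lambda\le M_e/T_e<2\lambda\},\qquad h=\lambda q.$$
There are $\lesssim L^2$ classes $B$, and they cover $U$. On $B$ we have $h\le M_e<4h$ and $M_e^2/T_e\le8\lambda h$. As $\delta L^2=c_0$, it suffices to prove for each fixed $(q,\lambda)$ that
$$\lambda h\;\mathbb E|U\cap B|\lesssim\delta\,\mathbb ER.\tag{7}$$

The matrix $(2/h)(M-T)$, restricted to $E$, takes values in $[1,8]$ on $B$. Its squared Frobenius norm is at most
$$k:=\frac{8qR}{h^2}=\frac{8R}{\lambda h}.$$
Thus $B$ is $k$-admissible with respect to $2T/h$ and $E$. Put $K=kh=8R/\lambda$. From $q>s/(2m)$ and (2),
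$$kh^2=8qR\ge\frac{R_*^2}{nm}\ge\frac{r^3L^4}{\delta^5}.\tag{8}$$
If $B$ is nonempty, then $k\ge1$, so $K\ge\sqrt{kh^2}\ge L/\delta$. If $B$ is empty, we use the empty word and the empty container below. All words will be functions of $(P,\mathcal G)$, and all containers will be determined by $\mathcal G$ and the word.

Let $x_0$ be the median of $1$, $\sqrt{rm/n}$ and $r$, and let $y_0=r/x_0$. Then
$$x_0,y_0\ge1,\qquad x_0y_0=r,\qquad rnx_0\le\Phi,\qquad rmy_0\le\Phi.$$
Set $x=x_0L/\delta$ and $y=y_0L/\delta$. Let $I$ be the set of rows with more than $x/h$ cells of $B$, and $J$ the set of columns with more than $y/h$. Since $|B|\le k$, we have $|I|\le K/x$ and $|J|\le K/y$. Let $B_1$ contain the cells of $B$ whose row is in $I$ or whose column is in $J$, and let $B_2=B\setminus B_1$.

*Step 2: single tags handle $B_1$.* Apply Theorem 2(a) to $I\times[m]$ and to $[n]\times J$, with $l=\lceil\delta K/L\rceil$. Let $\mathcal C\supseteq B_1$ be the union of the two containers. It is determined by a word $W$ that lists $R$, $I$, $J$ and the two words from Theorem 2(a). This word has length $\lesssim\delta K/L$.

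We have $r|J|/l\le x_0$ and $r|I|/l\le y_0$. Hence
$$T(\mathcal C)\lesssim qk\Big(1+\frac{r(n+m)+rnx_0+rmy_0}{l}\Big)\lesssim\frac K\lambda+\frac{\Phi L}{\delta\lambda}\lesssim\delta K.$$
The last step uses $\lambda\ge1/\delta$ and $R\ge\Phi L/\delta^2$.

Apply Lemma 2 to the tags of the first batch, with $\Lambda=1$ and
$$g_{it}(j)=\mathbf 1\{(i,j)\in\mathcal C,\ \mu\,\pi_{it}(j)\le128\,T_{ij}\}.$$
Then $\sum_{i,t}\bar g_{it}\le128\,T(\mathcal C)$. For $(i,j)\in U\cap B_1$, the bound $\bar M_{ij}\le64T_{ij}$ forces $g_{it}(j)=1$ for at least $\mu/2$ values of $t$. Given $P$ and the past, each tag $Y_{it}$ has law $\mathbf p_i$, so
$$\mathbb E\sum_{i,t}g_{it}(Y_{it})=\mathbb E\sum_{i,t,j}P_{ij}\,g_{it}(j)\ge\frac h2\,\mathbb E|U\cap B_1|.$$
Lemma 2 yields $h\,\mathbb E|U\cap B_1|\lesssim\delta\,\mathbb EK+N^{-3}$. Multiplying by $\lambda\le N^2$ and using $\delta R\ge1$ proves (7) for $B_1$.

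*Step 3: repeated tags handle $B_2$.* We may assume $h\le\min(x,y)$, since otherwise $B_2$ is always empty. Apply Theorem 2(b) with $a=x/h$ and $b=y/h$. As $xy=rL^2/\delta^2$,
$$l_0=\frac{\delta^2kh^2}{L^2xy}=\frac{8\delta^4qR}{rL^4}.$$
We obtain a container $\mathcal C\subseteq E$, determined by a word $W$ of length $\lesssim1+Ll_0$ that includes $R$. It misses at most $2\delta k$ cells of $B_2$, which contribute at most $16\delta\,\mathbb ER$ to (7). Its number of cells in each row is
$$\lesssim\frac{r^3mL^4}{\delta^4qR_*}\le\frac{\delta s}{q},\tag{9}$$
by the last inequality in (8).

Let $X_{ij}$ and $X'_{ij}$ be the counts in the two batches. Apply Lemma 2 image by image, with $\Lambda=25xy$ and
$$A_i=\{j:(i,j)\in\mathcal C,\ S_{ij}\le64T_{ij}\},\qquad g_i=\min\Big(\Lambda,\sum_{j\in A_i}X_{ij}X'_{ij}\Big).$$
This is allowed because row $i$ of $S$ uses only $\mathcal G$ and the earlier images. We estimate the three terms in Lemma 2.

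First, by (8), the description term satisfies
$$\Lambda(6L\,\mathbb E|W|+2N^{-3})\lesssim xyL+\delta^2\,\mathbb E[kh^2]\lesssim\delta q\,\mathbb ER.$$

Second, given $\mathcal G$ and the earlier images, $X_{ij}X'_{ij}$ has the same mean as $M_{ij}^2$. This mean is at most $2T_{ij}^2+2T_{ij}\omega_{ij}$. For $j\in A_i$ we have $T_{ij}<2q$ and $\omega_{ij}\le64T_{ij}\Omega_i/s$. So (9) gives
$$\bar g_i\lesssim|A_i|\,q^2(1+\Omega_i/s)\lesssim\delta q\,(s+\Omega_i).$$
Since $ns=R_*$ and $\mathbb E\sum_i\Omega_i=\mathbb E\,\chi^2(M,T)$, we get $\mathbb E\sum_i\bar g_i\lesssim\delta q\,\mathbb ER$.

Third, condition on $P$, $\mathcal G$ and the earlier images. Put $A_i'=\{j\in A_i:(i,j)\in B_2\}$ and $V=\sum_{j\in A_i'}X_{ij}X'_{ij}$. As $|A_i'|\le x/h$,
$$h^2|A_i'|\le\mathbb EV=\sum_{j\in A'_i}M_{ij}^2\le16hx.$$
Multinomial counts satisfy $\mathbb E[X_{ij}X_{ij'}]\le M_{ij}M_{ij'}+M_{ij}\mathbf 1\{j=j'\}$. Therefore
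$$\mathbb EV^2\le(\mathbb EV)^2+\sum_{j\in A_i'}(2M_{ij}^3+M_{ij}^2)\le(16hx+8h+1)\,\mathbb EV\le\Lambda\,\mathbb EV.$$
Since $g_i\ge\min(\Lambda,V)\ge V-V^2/(4\Lambda)$, the conditional mean of $g_i$ is at least $\tfrac34h^2|A_i'|$.

Every $(i,j)\in U\cap B_2\cap\mathcal C$ has $j\in A_i'$. Lemma 2 thus gives
$$h^2\,\mathbb E|U\cap B_2\cap\mathcal C|\lesssim\delta q\,\mathbb ER.$$
Dividing by $q$, and noting that $h^2/q=\lambda h$, completes the proof of (7). $\square$

Lemma 1 and Theorem 3 together give the contraction.

**Corollary 1.** *For a sufficiently small absolute $c_0$, there is an absolute $C_1$ such that*
$$\mathbb E\,\chi^2(M,T')\le\tfrac12\,\mathbb E\,\chi^2(M,T)+C_1R_*.$$

*Proof.* A cell with $M_e\le8T'_e$ contributes at most $15(\sqrt{M_e}-\sqrt{T_e'})^2$, because $(1+\sqrt8)^2<15$. The update (3) is a convex combination of four matrices with row sums $\mu$, and $H\le2\mu n$ between any two such matrices. Hence
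$$H(M,T')\le H(M,\bar M)+\eta\,\chi^2(M,T)+4R_*.$$

Now suppose $M_e>8T'_e$. The contribution is at most $M_e^2/T'_e$. Also $M_e>4\bar M_e$, so $M_e\le4(\sqrt{M_e}-\sqrt{\bar M_e})^2$. There are three cases.

- If $M_e<\lambda_0T_e$, the contribution is at most $\lambda_0M_e/\eta$.
- If $M_e\ge\lambda_0T_e$ and $e\notin U$, then $T'_e\ge32T_e$ and $M_e\le2(M_e-T_e)$. The contribution is at most $(M_e-T_e)^2/(8T_e)$.
- If $e\in U$, the contribution is at most $M_e^2/(\eta T_e)$.

Summing, with $\eta=1/120$,
$$\chi^2(M,T')\le\tfrac14\chi^2(M,T)+(15+480\lambda_0)H(M,\bar M)+60R_*+120\sum_{e\in U}\frac{M_e^2}{T_e}.$$
By Lemma 1, the second term has mean $\lesssim\Phi L/\delta\le R_*$. By Theorem 3, a small $c_0$ makes the mean of the last term at most $\tfrac14(R_*+\mathbb E\,\chi^2(M,T))$. $\square$

*Proof of Theorem 1.* The initial loss is at most $\mu nm\le N^2$. After $\lceil3L\rceil$ rounds, Corollary 1 gives $\mathbb E\,\chi^2(M,T)\le1+2C_1R_*$. Therefore
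$$\frac1n\,\mathbb E\,\chi^2(P,T/\mu)=\frac{\mathbb E\,\chi^2(M,T)}{\mu n}\lesssim\frac{R_*L}{N}=\frac{\Phi L^8}{c_0^{5/2}N}.$$
This holds for every finitely supported prior, so Section 3.3 gives (5).

For the second claim, split the tags of each image into $\lceil8L\rceil$ equal parts, discarding any remainder, and apply (4) to each part. By Markov's inequality, each estimate $Q$ satisfies $\chi^2(P,Q)\le\rho$ with probability at least $3/4$, where $\rho=O(n\Phi L^9/N)$ is known. Call such estimates good. By Hoeffding's inequality, more than half are good with probability at least $1-1/N$. Assume this event.

Keep the estimates that lie within $2\sqrt\rho$ of more than half of all estimates in the metric $\sqrt H$, and let $\tilde Q$ be their average. (If none is kept, output the uniform matrix.) Every good estimate is kept, and every kept estimate has $H(P,Q)\le9\rho$. Thus $H(P,\tilde Q)\le9\rho$. Moreover $\tilde Q\ge Q'/2$ entrywise, where $Q'$ is the average of the good estimates and $\chi^2(P,Q')\le\rho$.

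Cells with $P_e\le8\tilde Q_e$ contribute at most $15H(P,\tilde Q)$ in total. Any other cell has $P_e>4Q'_e$ and contributes at most $2P_e^2/Q'_e\le4(P_e-Q_e')^2/Q'_e$. Hence $\chi^2(P,\tilde Q)\le139\rho$. $\square$

### 4.1 Limits of the Low Rank Assumption

We first record the standard lower bound, in a form that also applies to (1).

**Theorem 4.** *Let $2\le r\le\min(n,m)$ and $N\ge r(n+m)$. For every estimator $Q$, there is a $P\in\Delta_r$ with entries in $[1/(2m),3/(2m)]$ such that, with probability at least $1/32$,*
$$\frac1n|Q-P|_1\ge c\sqrt{r(n+m)/N},$$
*where $c>0$ is absolute. In particular, the minimax value of $\mathbb E\,\chi^2(P,Q)/n$ is at least a constant times $r(n+m)/N$.*

*Proof.* Let $(G,A)=(n,\lfloor r/2\rfloor)$ if $n\ge m$, and $(G,A)=(r,\lfloor m/2\rfloor)$ otherwise. Then $r(n+m)/6\le GA\le N$. Split the images into $G$ groups with sizes between $n/(2G)$ and $2n/G$. Choose $A$ pairs of tag blocks, all disjoint and of size $\lfloor m/(2A)\rfloor$.

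Put $\gamma=\sqrt{GA/(32N)}$. For each group and each pair, choose a sign $\sigma$, and give the two blocks the entries $(1+\sigma\gamma)/m$ and $(1-\sigma\gamma)/m$. All other entries equal $1/m$. The rank is at most $\min(G,A+1)\le r$.

Changing one sign moves the corresponding cells by at least $\gamma n/(2GA)$ in $\ell_1$. The KL divergence between the two data distributions is at most $16\gamma^2N/(GA)=1/2$, so their total variation distance is at most $1/2$. Summing the two-point bounds over the $GA$ signs, as in Assouad's lemma [17], every real matrix estimator has $\mathbb E|Q-P|_1\ge\gamma n/8$ on average over the signs.

Clipping the entries to $[(1-\gamma)/m,(1+\gamma)/m]$ does not increase the error and bounds it by $2\gamma n$. So for some choice of signs, the error is at least $\gamma n/16$ with probability at least $1/32$. $\square$

For $m=n$, $r=2$ and $m_*=\lceil\log^3n\rceil$, this lower bound has order $\log^{-3/2}n$, whereas (1) has order $\log^{-2}n$. Hence (1) cannot hold in $\ell_1$ with probability tending to one.

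**Order two is the threshold.** For $\alpha>1$, let $D_\alpha(P,Q)=\sum_eP_e^\alpha Q_e^{1-\alpha}-n$. When $\alpha\le2$, Jensen's inequality gives $D_\alpha\le D_2=\chi^2$, so Theorem 1 applies.

For $\alpha>2$, let every image emit only tag 1, except that the first image emits a tag $j\ge2$ with probability $1/(2m_*)$. The rank is two. With probability at least $1/2$ the tag $j$ is never seen. Averaging over $j$, every estimator has worst-case risk
$$\mathbb E\,D_\alpha\ge\tfrac12\big((m-1)^{\alpha-1}(2m_*)^{-\alpha}-1\big).$$
For $m=n$, the risk per image diverges whenever $m_*=o(n^{1-2/\alpha})$. So, for square matrices of fixed rank at least two, polylogarithmically many tags per image suffice exactly when $\alpha\le2$.

**Counting parameters is not enough.** On $[d]^3$, consider the distributions with mass $1-\epsilon$ at a fixed point and mass $\epsilon=1/(2N)$ at an unknown point. These are tensors of rank at most two, a model with $O(d)$ parameters. With probability at least $1/2$, the unknown point is absent from $N$ samples. On this event, Cauchy–Schwarz shows that any estimate has chi-square error at least $(1-\epsilon+\epsilon\sqrt{d^3-1})^2-1$ on average over that point. The risk is therefore at least of order $d^{3/2}/N$, so the analogue of Theorem 1 fails for three-way tensors.

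## 5 Comparison to the Trace Norm Estimator

The estimator of [1] minimizes
$$-\sum_{i,j}F_{ij}\log Q_{ij}+\varepsilon|Q|_{tr}$$
over probability matrices, where $F$ holds the empirical tag frequencies. We show that no choice of $\varepsilon$ gives the guarantee of Theorem 1.

**Theorem 5.** *Let $n=d^2$, $m=d^4+2$ and $m_*=d^3$. Let every row of $P$ equal $(\frac12,\frac14,\frac1{4d^4},\dots,\frac1{4d^4})$. As $d\to\infty$, the right side of (5) with $r=1$ tends to zero. Nevertheless, with probability tending to one, every minimizer $Q$ over $\Delta$, for every $\varepsilon\ge0$, has $|Q-P|_1\ge cn$, where $c>0$ is absolute.*

*Proof.* The first claim holds because $\Phi/N=O(1/d)$. By Hoeffding's inequality, with probability tending to one, $|F_{ij}-P_{ij}|\le1/d$ for all $i$ and for $j=1,2$. On this event, suppose $|Q-P|_1\le\gamma^2n$ for a small constant $\gamma$. All but $\gamma n$ rows of $Q$ are then within $\gamma$ of the truth in $\ell_1$. Call these rows good.

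Compare $Q$ with a mixture of $Q$ and the uniform matrix, and let the mixing weight tend to zero. Optimality gives $\varepsilon(|Q|_{tr}-\sqrt{n/m})\le n$. The first column shows that $|Q|_{tr}\ge(1/2-\gamma^2)d$. Hence $\varepsilon\le3d$ for large $d$.

The optimality conditions provide numbers $\nu_i$ and a subgradient $G$ of the trace norm at $Q$ such that
$$F_{ij}/Q_{ij}=\nu_i+\varepsilon G_{ij}\qquad\text{whenever }Q_{ij}>0.$$
Every such subgradient has spectral norm at most one, and $Q^\top G$ is symmetric.

A good row has at most $4\gamma d^4$ zero entries and at most $d^3$ observed tags. So at least $d^4/4$ of its entries satisfy $\varepsilon G_{ij}=-\nu_i$. Rows of $G$ have norm at most one, which gives $|\nu_i|\le2\varepsilon/d^2\le6/d$. Thus $\varepsilon G_{i1}$ and $\varepsilon G_{i2}$ both equal $1+O(\gamma+1/d)$ on good rows.

By symmetry of $Q^\top G$,
$$0=\varepsilon\sum_i(Q_{i1}G_{i2}-Q_{i2}G_{i1}).$$
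Each good row contributes $1/4+O(\gamma+1/d)$. By Cauchy–Schwarz, the other rows contribute at most $2\varepsilon\sqrt{\gamma n}\le6\sqrt\gamma\,n$ in absolute value. For small $\gamma$ and large $d$ the sum is positive, a contradiction. $\square$

## 6 Conclusions

Low rank alone allows a tag matrix to be recovered in chi-square divergence from a number of tags nearly linear in its dimensions. No bound on the probabilities is needed, and no power divergence of higher order admits such a result. Three questions remain: whether the term $r^{3/2}\sqrt{nm}$ can be removed, whether any logarithm is necessary, and whether a comparable guarantee is possible in polynomial time.

## References

1. Feng, Z., Feng, S., Jin, R., Jain, A.K.: Image tag completion by noisy matrix recovery. In: ECCV (2014)
2. Cao, Y., Zhang, A., Li, H.: Multisample estimation of bacterial composition matrices in metagenomics data. Biometrika (2020)
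3. Zhu, Z., Li, X., Wang, M., Zhang, A.R.: Learning Markov models via low-rank optimization. arXiv:1907.00113
4. Jain, A., Orlitsky, A.: Linear-sample learning of low-rank distributions. In: NeurIPS (2020)
5. Chhor, J., Klopp, O., Tsybakov, A.B.: Generalized multi-view model: Adaptive density estimation under low-rank constraints. arXiv:2404.17209
6. Tang, R., Chhor, J., Klopp, O., Tsybakov, A.B., Zhang, A.R.: Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858
7. McRae, A.D., Davenport, M.A.: Low-rank matrix completion and denoising under Poisson noise. arXiv:1907.05325
8. Kamath, S., Orlitsky, A., Pichapati, D., Suresh, A.T.: On learning distributions from their samples. In: COLT (2015)
9. Yang, Y., Barron, A.: Information-theoretic determination of minimax rates of convergence. Annals of Statistics (1999)
10. Russo, D., Zou, J.: Controlling bias in adaptive data analysis using information theory. In: AISTATS (2016)
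11. Kleitman, D.J., Winston, K.J.: On the number of graphs without 4-cycles. Discrete Mathematics (1982)
12. Balogh, J., Morris, R., Samotij, W.: Independent sets in hypergraphs. Journal of the AMS (2015)
13. Saxton, D., Thomason, A.: Hypergraph containers. Inventiones Mathematicae (2015)
14. Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning (1988)
15. Rónyai, L., Babai, L., Ganapathy, M.K.: On the number of zero-patterns of a sequence of polynomials. Journal of the AMS (2001)
16. Sion, M.: On general minimax theorems. Pacific Journal of Mathematics (1958)
17. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
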